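# Hidden Catastrophes, Arbitrage and the Monotone Mean-Variance Problem in a Shot-Noise Insurance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the catastrophe insurance model of Li, Guo and Liang when some catastrophes are not observed, so that expected-value premiums must be computed from the Bayesian estimate of the claim intensity. We prove that these premiums admit arbitrage if and only if the law of the catastrophe impact $V$ passes an explicit integral test. For regular tails the test is $\int^\infty y^{-2}|\log P(V>y)|\,dy<\infty$, which holds for Pareto, lognormal and heavy-tailed Weibull impacts. The arbitrage uses only excess-of-loss treaties, needs an arbitrarily small credit line, and succeeds on every claim path. For large portfolios we find the exact leading term of the largest riskless gain. We also consider the monotone mean-variance problem with proportional reinsurance, whose value is finite under full information. Its value is infinite at every horizon if and only if $V$ has no exponential moment.

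## 1 Introduction

Some disasters are recognized only through the claims they produce. Ground subsidence, a defective building material or an exploited software flaw can raise the claim frequency long before the cause is identified. An insurer facing such events cannot charge for the true claim intensity. The natural substitute is to estimate the intensity by Bayes' rule and add a safety loading. This paper asks whether the resulting prices are consistent, and whether optimizing against them is meaningful.

The standard model for the aftermath of catastrophes is the Cox process with shot-noise intensity, used for pricing by Dassios and Jang [8]. Li, Guo and Liang [14] solve the investment and proportional reinsurance problem in this model under the monotone mean-variance (MMV) criterion of [15]. Their premiums follow the observed intensity, and their value is finite and explicit. They leave open both excess-of-loss reinsurance and partial information about catastrophes. Later work on the MMV criterion covers random market coefficients [17] and general independent returns [6].

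Filtering of a hidden shot noise is treated in [9] by a Gaussian approximation. The closest earlier work is that of Brachetta, Callegaro, Ceci and Sgarra [2]. They derive the exact filter, allowing self-excitation as well, and maximize exponential utility with premiums adapted to the observed claims. They assume an exponential moment for the impacts. Bayesian premiums for mixed Poisson claims have long been studied in ruin theory [12].

The no-arbitrage view of premiums goes back to [10, 19]. In that view, a loading $\kappa_r$ corresponds to a change of measure that multiplies the claim intensity by $1+\kappa_r$. This change is always legitimate when the Cox intensity is observed (see [1] for a general result), and sufficient conditions for other counting processes are given in [18]. It is well known that arbitrage can arise when the candidate density is a strict local martingale [7, 11]. A two-period example in [4] shows that posterior-weighted prices can admit arbitrage for a different reason, the failure of the tower property. To our knowledge, the question has not been decided for a filtered shot noise.

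We decide it for every impact distribution with finite mean. The answer does not depend on the horizon, the loading, the claim sizes or the proportion of hidden catastrophes. The mechanism is as follows. If large impacts are plausible, the filter reads any run of excess claims as a new catastrophe. Premiums then repay the first $n$ claims, with a profit, after a short delay $w(n)$. The seller of cover can be kept from a gain only if the number of claims grows geometrically over these delays. When the delays are summable, that would require infinitely many claims in finite time.

Section 2 sets up the model and the filter. Section 3 gives the arbitrage criterion and the size of the riskless gain. Section 4 treats the MMV problem, Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendices.

## 2 Model Formulation

### 2.1 Insurance Model

Fix $T,\lambda_0,\delta,\rho>0$ and put $\beta=e^{-\delta T}$. The dates and impacts $(\tau_i,V_i)$ of catastrophes form a Poisson random measure with intensity $\rho\,dt\,F_2(dz)$. Given the catastrophes, ordinary claims arrive at the times $T_i$ of a Poisson process $N_1$ with intensity
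$$\lambda(t)=\lambda_0e^{-\delta t}+\sum_{\tau_i\le t}V_ie^{-\delta(t-\tau_i)}.$$
We often use the fact that $e^{\delta t}\lambda(t)$ is nondecreasing. The claim sizes $U_i$ are i.i.d. with law $F_1$ and independent of everything else. Both $F_1$ and $F_2$ are laws on $(0,\infty)$, with finite means $\mu_1,\mu_2$ and second moments $\sigma_1^2,\sigma_2^2\le\infty$. The interest rate is $r\ge0$. A stock has drift $\mu_0$ and volatility $\sigma_0>0$, and is driven by an independent Brownian motion $W_0$.

Each catastrophe is independently *hidden* with probability $q$. Otherwise it is *recorded*: its date and impact are observed, and it causes a catastrophe claim $kV_i$. Let $N_2^o$ be the random measure of recorded catastrophes, and set $\rho_h=q\rho$ and $\rho_o=(1-q)\rho$. The case $q=0$ is the model of [14], and $q=1$ is the observation scheme of [9]. **We assume $q>0$ throughout.**

Let $\mathbb G=(\mathcal G_t)$ be the usual filtration generated by $W_0$, the ordinary claims and $N_2^o$. Let $\mathbb F$ include the hidden catastrophes as well. Premiums are those of [14] with $\lambda$ replaced by
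$$\hat\lambda(t)=\mathbb E[\lambda(t)\mid\mathcal G_t].$$
The insurer's loadings on the two lines are $\kappa,\iota\ge0$. The reinsurer's are $\kappa_r\ge\kappa$ and $\iota_r\ge\iota$, with $\kappa_r>0$.

A *strategy* is a $\mathbb G$-predictable triple $(\pi,R,v)$ with $\int_0^T(\pi^2+|v|+\hat\lambda\int|R|\,dF_1)\,dt<\infty$ a.s. Here $\pi$ is the amount held in the stock, $R(t,z)$ is the retained part of an ordinary claim $z$, and $v$ is the retained share of catastrophe claims. Proportional reinsurance is $R=u(t)z$. Excess-of-loss reinsurance is $R=z\wedge d(t)$ with $d\ge0$. Terminal wealth is $X(T)=e^{rT}(x_0-B+G(T))$, where
$$B=\int_0^Te^{-rs}\big((\kappa_r-\kappa)\mu_1\hat\lambda(s)+(\iota_r-\iota)k\mu_2\rho_o\big)ds$$
is the net cost of full reinsurance, $G(0)=0$, and
$$\begin{aligned}e^{rt}dG(t)={}&\pi(t)\big((\mu_0-r)dt+\sigma_0dW_0\big)+\int R(t,z)\big((1+\kappa_r)\hat\lambda(t)F_1(dz)dt-N_1(dt,dz)\big)\\&+kv(t)\int z\big((1+\iota_r)\rho_oF_2(dz)dt-N_2^o(dt,dz)\big).\end{aligned}$$
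Thus $G$ is the insurer's discounted gain over full reinsurance. It is also the gain of anyone who writes the retained cover at the reinsurer's rates.

**Definition 2.1.** An *arbitrage* is a strategy for which $G$ is bounded below by a constant, $G(T)\ge0$ a.s., and $P(G(T)>0)>0$. For a credit line $m>0$, the *largest riskless gain* $\Pi(m)$ is the supremum of the constants $c$ such that some strategy with $0\le R(t,z)\le z$ satisfies $G\ge-m$ and $G(T)\ge c$ a.s.

The candidate pricing density is $Z=Z_0Z_1$, where, with $\vartheta=(\mu_0-r)/\sigma_0$,
$$Z_0(t)=e^{-\vartheta W_0(t)-\vartheta^2t/2}(1+\iota_r)^{N_2^o(t)}e^{-\iota_r\rho_ot},\qquad Z_1(t)=(1+\kappa_r)^{N_1(t)}e^{-\kappa_r\int_0^t\hat\lambda\,ds}.$$
All three processes are positive $\mathbb G$-local martingales.

### 2.2 Monotone Mean-Variance Criterion

For risk aversion $\theta>0$ and $X\in L^2$, the MMV utility is
$$V_\theta(X)=\inf\Big\{\mathbb E[YX]+\tfrac1{2\theta}(\mathbb EY^2-1):\ Y\in L^2,\ Y\ge0,\ \mathbb EY=1\Big\}.$$
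Completing the square gives
$$V_\theta(X)\ge\mathbb EX-\tfrac\theta2\operatorname{Var}X.\tag{1}$$
A strategy is *admissible* for this criterion if $\sup_{t\le T}|G(t)|\in L^2$.

### 2.3 Filtering Equations

An *observation* consists of a path of recorded catastrophes and finitely many claim times $0<T_1<T_2<\cdots$, distinct from the recorded dates. Write
$$\lambda(t)=\ell(t)+e^{-\delta t}A(t),\qquad A(t)=\sum_{\tau_i\le t,\ \text{hidden}}V_ie^{\delta\tau_i},$$
so that $\ell$ is the observed part of the intensity. Let $\mathbb E^h$ integrate over the hidden catastrophes under their prior law, with the observation held fixed. By Bayes' formula, posterior expectations are
$$\langle f\rangle_t=\frac{\mathbb E^h[f(t)D(t)]}{\mathbb E^hD(t)},\qquad D(t)=e^{-\int_0^t\lambda\,ds}\prod_{T_i\le t}\lambda(T_i).$$
We define $\langle f\rangle_{t-}$ in the same way using left limits inside $\mathbb E^h$. In particular $\hat\lambda(t)=\langle\lambda\rangle_t$ is defined for every observation, and $\hat\lambda(t-)$ is the $\mathbb G$-intensity of $N_1$ [3].

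Given a threshold $\bar z$, let $S(t)$ and $S'(t)$ be the sums of the hidden impacts up to time $t$ that are at most $\bar z$ and greater than $\bar z$, respectively. A *test process* is a nonnegative linear combination of $1$, $A$, $1_{\{A\ge y\}}$, $S'$ and $e^{gS(t)-j(t)}$. Here $g,y>0$, and $j$ is a Lipschitz function determined by the observation. Write $\mathcal Af$ for the drift of a test process under the prior.

The filtering equations below are standard [2, 3]. We check that a first moment suffices for them.

**Lemma 2.1.** *For every observation and test process $f$, the functions $\hat\lambda$ and $\langle f\rangle$ are bounded and right-continuous. Between claims $\langle f\rangle$ is absolutely continuous, and*
$$\frac{d}{dt}\langle f\rangle=\langle\mathcal Af\rangle-\langle\lambda f\rangle+\hat\lambda\langle f\rangle,\qquad\langle f\rangle_{T_i}=\frac{\langle\lambda f\rangle_{T_i-}}{\hat\lambda(T_i-)}.\tag{2}$$
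*Moreover $\mathbb E^hD(T)=e^{-\int_0^T\hat\lambda\,ds}\prod_i\hat\lambda(T_i-)$.*

*Proof.* For $T_i<t$ we have $\int_0^t\lambda\,ds\ge\beta(t-T_i)\lambda(T_i)$. Hence $D(t-)\le c_t\exp(-\frac12\int_0^t\lambda\,ds)$, with $c_t$ independent of the hidden catastrophes. Under this exponential weight, normalized, the hidden catastrophes before $t$ are Poisson with intensity at most $\rho_he^{-\beta z(t-s)/2}ds\,F_2(dz)$. The integral of $z^2$ against this measure is at most $2\rho_h\mu_2/\beta$. So $\lambda(t)$ and $f(t)$ are square integrable under the weight, and $\mathbb E^h[f(T_n)D(T_n)]<\infty$.

Given the hidden catastrophes up to $T_n$, the expected variation of $f$ on $[T_n,T]$ is at most a constant times $1+f(T_n)$. Also $D(t)\le D(T_n)$ until the next claim. We may therefore take expectations in the product rule, which gives $\frac d{dt}\mathbb E^h[fD]=\mathbb E^h[(\mathcal Af-\lambda f)D]$ between claims. At a claim, $D$ is multiplied by $\lambda$. The case $f=1$ gives the last assertion, and dividing by it gives (2). The case $f=A$ gives the regularity of $\hat\lambda$. ∎

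## 3 Arbitrage Criterion and Riskless Gain

Fix $y_0\ge e$ with $P(V\le y_0)>0$. For $y\ge y_0$, let $\gamma(y)>0$ be the unique solution of
$$\int_{(0,y]}e^{\gamma(y)z}F_2(dz)=y,\qquad\text{and put}\qquad\mathcal I=\int_{y_0}^\infty\frac{\gamma(y)}{y}\,dy.$$
Also put $\Gamma=\max_{d\ge0}\{(1+\kappa_r)\mathbb E[U\wedge d]-d\}$. This is positive, because the function being maximized has slope $\kappa_r$ at zero.

We state the main result first and then the steps leading to it. All proofs for this section are in Appendix A.

**Theorem 3.1.** *The model admits arbitrage if and only if $\mathcal I<\infty$. More precisely, let $m>0$.*

*(i) If $\mathcal I=\infty$, then $Z$ is a martingale and no strategy is an arbitrage. In particular $\Pi(m)=0$.*

*(ii) If $\mathcal I<\infty$, then $Z_1$ is a strict local martingale. There are a constant $c>0$ and an excess-of-loss strategy with $\pi=v=0$ such that $G\ge-m$ and $G(T)\ge c$, for every observation and all claim sizes.*

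*(iii) If $\mathcal I<\infty$, then, with the other parameters fixed,*
$$\lim_{\lambda_0\to\infty}\frac{\Pi(m)}{\lambda_0}=\Gamma\,\frac{1-e^{-(r+\delta)T}}{r+\delta}.$$

The theorem needs no regularity of $F_2$. For regular tails the test takes a simpler form.

**Corollary 3.1.** *Let $H(y)=-\log P(V>y)$ be finite for all $y$. Suppose that $H(y)/y$ is eventually nonincreasing and that $\liminf_{y\to\infty}(H(2y)-H(y))>0$. Then the model admits arbitrage if and only if*
$$\int_1^\infty\frac{H(y)}{y^2}\,dy<\infty.$$

The proof of Theorem 3.1 uses the following properties of $\gamma$.

**Lemma 3.1.** *(a) $\gamma(y)\ge(\log y)/y$.*

*(b) The integral $\int_{(0,y]}e^{j\gamma(y)z}F_2(dz)$ is at least $y^j$ for $j\ge1$, and at most $y^j$ for $0<j\le1$.*

*(c) Let $b>1$. If $\mathcal I<\infty$, then $\sum_{j\ge0}\gamma(b^jy)\to0$ as $y\to\infty$. If $\mathcal I=\infty$, this series diverges for every $y\ge y_0$.*

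The first step shows that the posterior intensity is unlikely to be much below a moving average of the claims. This holds whatever happened before the averaging window.

**Lemma 3.2.** *Let $0<\varepsilon\le1/8$, $0<2w\le t\le T$ and $2\delta w\le\varepsilon$. For every observation and every $a$ with $0<a\le(1-4\varepsilon)(N_1(t)-N_1(t-w))/w$,*
$$\langle1_{\{\lambda\le a\}}\rangle_t\;\rho_h\varepsilon w\int_{[1,\varepsilon a]}e^{\varepsilon wz}F_2(dz)\le1+2a.$$

It follows that premiums repay claims quickly. Fix $t_0\in(0,T)$ and define the discounted quantities
$$\bar N(t)=\sum_{t_0<T_i\le t}e^{-rT_i},\qquad\bar\Lambda(t)=\int_{t_0}^te^{-rs}\hat\lambda(s)\,ds.$$

**Proposition 3.1.** *Let $\mathcal I<\infty$, $0<\varepsilon\le1/8$ and $w(n)=5\varepsilon^{-1}\gamma(\varepsilon^2n/T)$. There is $n_0$, independent of $\lambda_0$ and of the observation, such that for all real $n\ge n_0$ and $t_0\le t\le T-w(n)$,*
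$$\bar N(t)\ge n\quad\Longrightarrow\quad\bar\Lambda(t+w(n))\ge(1-7\varepsilon)n.$$

The second step iterates this bound.

**Proposition 3.2.** *Let $\mathcal I<\infty$, $t_0<t_1<T$ and $0<c<p-1$. There is $n_1$, independent of $\lambda_0$ and of the observation, with the following property. If $n\ge n_1$ and $\max\{\bar N(t_1),\bar\Lambda(t_1)\}\ge n$, then $p\bar\Lambda(t)-\bar N(t)\ge cn$ for some $t\in[t_1,T]$.*

A deductible proportional to current capital turns this statement into a sure gain with bounded losses. The use of proportional bets to obtain pathwise conclusions is familiar from game-theoretic probability [16].

The third step is the converse estimate. Fix the recorded catastrophes. Let $Q^\ell$ be the law of the possibly explosive counting process with intensity $(1+\kappa_r)\hat\lambda(t-)$, where $\hat\lambda$ is the same function of the past claim times as before. Let $T_\infty$ be its explosion time, and put
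$$\sigma(y)=\inf\{t\le T:\ t<T_\infty,\ \hat\lambda(t)>y\},\qquad\inf\emptyset=\infty.$$

**Proposition 3.3.** *Put $C=2(1+\kappa_r)^2$, $L=2(C+1)/\beta+6$ and $g(y)=\frac12\gamma(2CLy/\beta)$. As $y\to\infty$ through values with $g(y)\ge y^{-1/2}$,*
$$Q^\ell\Big(\sigma(Ly)\le T,\ \ \sigma(Ly)-\sigma(y)\le\frac{g(y)}{CL}\Big)\longrightarrow0.$$

### 3.1 Announcement of Catastrophe Dates

The arbitrage depends on uncertainty about whether a catastrophe has occurred. Uncertainty about its size alone is not enough.

**Proposition 3.4.** *Suppose that hidden catastrophes are announced when they occur, that their impacts stay hidden, and that $\mathbb G$ and $\hat\lambda$ include the announcements. Then there is no arbitrage, for any $F_2$ with finite mean.*

## 4 Monotone Mean-Variance Problem under Partial Information

In this section $\sigma_1,\sigma_2<\infty$, as in [14]. Then $\hat\lambda(t)$ is bounded in $L^2$, so $B\in L^2$. Put
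$$\eta(t)=\frac{\kappa_r^2\mu_1^2}{\delta\sigma_1^2}\big(1-e^{-\delta(T-t)}\big),\qquad\chi=1+\frac{2\sigma_1}{\mu_1},\qquad\Delta=\min\Big\{\frac T4,\frac{\beta\,\eta(T/2)}{2\chi^2}\Big\}.$$
The function $\eta$ comes from the full-information solution in [14]. Define
$$c_-(T)=\frac{\beta\Delta}{2},\qquad c_+(T)=\kappa_r(2+\kappa_r)\frac{1-e^{-\delta T}}{\delta}.$$

**Theorem 4.1.** *Let $\theta>0$.*

*(i) If $\mathbb Ee^{c_+(T)V}<\infty$, then the supremum of $V_\theta(X(T))$ over all admissible strategies is finite.*

*(ii) If $\mathbb Ee^{c_-(T)V}=\infty$, then there are bounded proportional strategies $u_n\ge0$, with $\pi=v=0$, whose gains satisfy $G_n(T)\to1$ in $L^2$. The MMV and mean-variance values over such strategies are both infinite.*

*Consequently, the MMV value is infinite for every $T>0$ if and only if $\mathbb Ee^{cV}=\infty$ for every $c>0$. This holds both for proportional treaties and for general treaties.*

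Part (ii) does not follow from Theorem 3.1. Suppose that $P(U>(1+\kappa_r)\mu_1)>0$. Then there is a positive $F_1$-density $h$ with $\int zh\,dF_1=(1+\kappa_r)\mu_1$. The density $Z_0(T)\prod_{T_i\le T}h(U_i)$ defines an equivalent martingale measure for proportional strategies, so none of them is an arbitrage.

Part (ii) rests instead on the following estimate. Both proofs are in Appendix B.

**Proposition 4.1.** *Suppose that $\psi(y):=\rho_h\int_{[y,\infty)}z^{-1}(1-e^{-zT/4})F_2(dz)$ is positive. Then, over bounded proportional strategies $u\ge0$ with $\pi=v=0$,*
$$\inf_u\mathbb E(1-G(T))^2\le\big(1+1/\psi(y)\big)^2e^{-2\beta\Delta y}.$$

## 5 Numerical Examples

Theorems 3.1 and 4.1 and Corollary 3.1 separate the usual impact distributions into three classes. The last column assumes finite second moments.

| Law of $V$ | Arbitrage | MMV value |
|---|---|---|
| Bounded, exponential, gamma | No | Finite for small $T$ |
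| Tail $\exp(-y/\log^ay)$, $0<a\le1$ | No | Infinite for all $T$ |
| Tail $\exp(-y/\log^ay)$, $a>1$; Weibull with shape $<1$; lognormal; Pareto | Yes | Infinite for all $T$ |

Now take $\mathcal I<\infty$. For exponential ordinary claims, the maximum defining $\Gamma$ is attained at $d^*=\mu_1\log(1+\kappa_r)$, and $\Gamma=\mu_1(\kappa_r-\log(1+\kappa_r))$. The values $\mu_1=5$ and $\kappa_r=0.105$ used in [14] give $d^*\approx0.499$ and $\Gamma\approx0.0258$. The expected profit per claim on the layer $[0,d^*]$ is about $0.0499$. In the large-portfolio limit, about 52% of that profit can therefore be earned without risk.

If all ordinary claims have the same size, then $\Gamma=\kappa_r\mu_1$. In that case the whole expected underwriting gain is riskless to leading order.

## 6 Conclusion

With hidden catastrophes, Bayesian expected-value premiums are free of arbitrage exactly when $\mathcal I=\infty$. The MMV problem has a finite value for some horizon exactly when the impact has an exponential moment. For Pareto and lognormal impacts, a partial-information version of [14] therefore needs a different premium rule or restrictions on trading.

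Two questions remain for exponentially tailed impacts. One is the exact boundary of finiteness, which Theorem 4.1 only brackets. The other is the form of the optimal proportional strategy when the value is finite.

## Appendix A Proofs of Statements in Section 3

We use Mecke's formula [13, Theorem 4.1]. For a Poisson process $\xi$ with intensity $\nu$ and a measurable $\Phi\ge0$,
$$\mathbb E\sum_{x\in\xi}\Phi(x,\xi\setminus\{x\})=\int\mathbb E\,\Phi(x,\xi)\,\nu(dx).\tag{3}$$
Below, $\xi$ is the set of hidden catastrophes and $\nu=\rho_h\,ds\,F_2(dz)$.

### A.1 Proof of Lemma 3.1

The integral defining $\gamma(y)$ is at most $e^{\gamma(y)y}$, which gives (a). Part (b) is Jensen's inequality for $e^{\gamma(y)V}1_{\{V\le y\}}$, whose mean is $y$.

By (b), $\gamma(y^j)\le j\gamma(y)$ for real $j\ge1$. Hence $\gamma(y')\le2\gamma(y)$ whenever $y\le y'\le y^2$. For $y\ge\max\{b,y_0\}$ this yields
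$$\tfrac12\gamma(by)\log b\le\int_y^{by}\frac{\gamma(x)}x\,dx\le2\gamma(y)\log b.$$
Summing over a geometric sequence proves (c). ∎

### A.2 Proof of Lemma 3.2

Let $\mathcal B=[t-(1+\varepsilon)w,\,t-w]\times[1,\varepsilon a]$. Take a hidden configuration with $\lambda(t)\le a$, and add a point $(s,z)\in\mathcal B$.

For $T_i\le t$ we have $\lambda(T_i)\le ae^{\delta(t-T_i)}$. So each factor $\lambda(T_i)$ with $T_i\in(t-w,t]$ is multiplied by at least $1+ze^{-\delta(t-s)}/a\ge1+(1-\varepsilon)z/a$. There are at least $aw/(1-4\varepsilon)$ such factors, and the other factors do not decrease. The integral of $\lambda$ increases by at most $(1+\varepsilon)wz$. Since $\log(1+x)\ge(1-\varepsilon)x$ on $[0,\varepsilon]$, the logarithm of $D(t)$ increases by at least
$$wz\Big(\frac{(1-\varepsilon)^2}{1-4\varepsilon}-1-\varepsilon\Big)\ge\varepsilon wz.$$

Let $\Sigma$ count the points of $\xi\cap\mathcal B$ whose removal leaves $\lambda(t)\le a$. Applying (3) to $\mathbb E^h[\Sigma D(t)]$ gives
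$$\langle\Sigma\rangle_t\ge\langle1_{\{\lambda\le a\}}\rangle_t\;\rho_h\varepsilon w\int_{[1,\varepsilon a]}e^{\varepsilon wz}F_2(dz).$$
Every point in $\mathcal B$ contributes at least $1/2$ to $\lambda(t)$. Hence $\Sigma\le1+2a$. ∎

### A.3 Proof of Proposition 3.1

Put $y=\varepsilon^2n/T$ and $w=w(n)$. By Lemma 3.1(a) and (c), for large $n$,
$$\varepsilon w\ge1/y,\qquad w\le\min\{1,t_0/2\},\qquad(2\delta+r)w\le\varepsilon.$$
Select the claims after $t_0$ in order, until their discounted number first reaches $n$. At most $e^{rT}n+1$ claims are selected, and all lie in $(t_0,t]$. Let $j(s)$ count the selected claims in $(s-w,s]$, and put $a(s)=(1-4\varepsilon)j(s)/w$. Then $a(s)=O(n^2)$. The implied constants in this proof depend only on $\varepsilon,r,T,\rho_h$.

Suppose that $\varepsilon a(s)\ge y$. Since $\varepsilon w=5\gamma(y)$, Lemma 3.1(b) gives $\int_{[1,\varepsilon a(s)]}e^{\varepsilon wz}F_2(dz)\ge y^5-e$. By Lemma 3.2,
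$$\langle1_{\{\lambda\le a(s)\}}\rangle_s\le\frac{(1+2a(s))\,y}{\rho_h(y^5-e)}=O(n^{-2}).$$
For large $n$ this is at most $\varepsilon$, so $\hat\lambda(s)\ge(1-\varepsilon)a(s)$. Whether or not $\varepsilon a(s)\ge y$, we therefore have
$$\hat\lambda(s)\ge(1-5\varepsilon)\frac{j(s)}w-\frac y\varepsilon,\qquad t_0\le s\le t+w.$$
Each selected claim is counted by $j$ for a time $w$. Multiplying by $e^{-rs}$ and integrating gives
$$\bar\Lambda(t+w)\ge(1-5\varepsilon)e^{-rw}n-\varepsilon n\ge(1-7\varepsilon)n.\qquad∎$$

### A.4 Proof of Proposition 3.2

Choose $\varepsilon\le1/8$ with $b:=p(1-7\varepsilon)-c>1$. By Lemma 3.1(c), there is $n_1\ge n_0$ such that $\sum_{j\ge0}w(b^jn)\le T-t_1$ for all $n\ge n_1$.

Suppose that $\bar N>p\bar\Lambda-cn$ throughout $[t_1,T]$. Then the hypothesis gives $\bar N(t_1)\ge n$ in either case. Put $s_0=t_1$ and $s_{j+1}=s_j+w(b^jn)\le T$. If $\bar N(s_j)\ge b^jn$, Proposition 3.1 gives
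$$\bar N(s_{j+1})>p(1-7\varepsilon)b^jn-cn\ge b^{j+1}n.$$
By induction $\bar N(T)=\infty$. This is impossible, because an observation has finitely many claims. ∎

### A.5 Proof of Proposition 3.3

Put $a_0=2(C+1)/\beta$, $\bar z=2CLy/\beta$, $g=g(y)$ and $\tau=\sigma(Ly)\wedge T$. The intensity is bounded before $\tau$, so $\tau<T_\infty$ a.s. Define $S$ and $S'$ with threshold $\bar z$. Then
$$\beta(S+S')\le\lambda\le\ell+S+S'.$$
Take $y$ so large that $\sup\ell\le y$ and $\rho_h\sqrt{\bar z}\le y$.

*Step 1: a drift bound.* Let $f$ be a test process bounded away from zero. By (2), the $Q^\ell$-drift of $\langle f\rangle^{1/2}$ is
$$\frac{\langle\mathcal Af\rangle-\langle\lambda f\rangle+\hat\lambda\langle f\rangle}{2\langle f\rangle^{1/2}}+(1+\kappa_r)\Big(\hat\lambda^{1/2}\langle\lambda f\rangle^{1/2}-\hat\lambda\langle f\rangle^{1/2}\Big).$$
We have $2(1+\kappa_r)(\hat\lambda\langle f\rangle\langle\lambda f\rangle)^{1/2}\le\frac12\langle\lambda f\rangle+C\hat\lambda\langle f\rangle$. So the drift is at most
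$$\frac{\langle\mathcal Lf\rangle}{2\langle f\rangle^{1/2}},\qquad\text{where }\mathcal Lf=\mathcal Af+\big(C\hat\lambda-\tfrac12\lambda\big)f.\tag{4}$$

*Step 2: choice of $f$.* We work before time $\tau$. If $S'>0$, then $\lambda/2\ge\beta\bar z/2=CLy\ge C\hat\lambda$. Hence
$$\mathcal LS'\le\rho_h\int_{(\bar z,\infty)}zF_2(dz).$$
For the smaller impacts, use
$$f_1(t)=\exp\Big(g\big(S(t)-(a_0+1)y\big)-CLy\,(t-\sigma(y))^+\Big).$$
By Lemma 3.1(b), the jumps of $S$ contribute at most $\rho_h\sqrt{\bar z}\,f_1\le yf_1$ to $\mathcal Af_1$. Before $\sigma(y)$ we have $C\hat\lambda\le Cy$. After $\sigma(y)$, the last term in the exponent offsets $C\hat\lambda$. Thus
$$\mathcal Lf_1\le\big((C+1)y-\tfrac12\beta S\big)f_1\le(C+1)ye^{-\sqrt y}.$$
For the second inequality, the bracket is negative when $S>a_0y$, and otherwise $f_1\le e^{-gy}\le e^{-\sqrt y}$.

Now put
$$\varepsilon_y=\rho_h\int_{(\bar z,\infty)}zF_2(dz)+(C+1)ye^{-\sqrt y},\qquad f=S'+f_1+\varepsilon_y/y.$$
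Then $\varepsilon_y\to0$, because $\mu_2<\infty$. Also $\mathcal Lf\le(1+CL)\varepsilon_y$ and $\langle f\rangle\ge\varepsilon_y/y$. So the bound (4) is at most $(1+CL)\sqrt{\varepsilon_yy}$. For large $y$ we have $\langle f\rangle_0\le2$. Localization, Fatou's lemma and Markov's inequality give
$$Q^\ell(\langle f\rangle_\tau>y)\le\sqrt{2/y}+(1+CL)T\sqrt{\varepsilon_y}\longrightarrow0.\tag{5}$$

*Step 3: conclusion.* Suppose that the event in the proposition occurs and that $\langle f\rangle_\tau\le y$. Then $\langle S'\rangle_\tau\le y$. Jensen's inequality applied to $f_1$ gives
$$\langle S\rangle_\tau\le(a_0+1)y+y+g^{-1}\log y\le(a_0+3)y.$$
Hence $\hat\lambda(\tau)\le(a_0+5)y<Ly$. But $\tau=\sigma(Ly)$, so right-continuity gives $\hat\lambda(\tau)\ge Ly$, a contradiction. The event is therefore contained in the one in (5). ∎

### A.6 Proof of Theorem 3.1

*Part (i).* Let $\mathcal H$ be generated by the whole paths of $W_0$ and $N_2^o$. Given $\mathcal H$, the claim times have density $\mathbb E^hD(T)$ on each set $\{N_1(T)=n\}$. By Lemma 2.1, multiplying by $Z_1(T)$ gives their density under $Q^\ell$. Summing over $n$,
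$$\mathbb E[Z_1(T)\mid\mathcal H]=Q^\ell(T_\infty>T).\tag{6}$$

Let $\mathcal I=\infty$ and $w_j=g(L^j)/(CL)$. Let $\mathcal J$ be the set of large $j$ with $g(L^j)\ge L^{-j/2}$. By Lemma 3.1(c), $\sum_{j\in\mathcal J}w_j=\infty$, since the omitted terms are summable.

On $\{T_\infty\le T\}$, all the $\sigma(L^j)$ are at most $T$ a.s., so their increments sum to at most $T$. Taking expectations,
$$T\ge\sum_{j\in\mathcal J}w_j\,Q^\ell\big(T_\infty\le T,\ \sigma(L^{j+1})-\sigma(L^j)>w_j\big).$$
By Proposition 3.3, these probabilities converge to $Q^\ell(T_\infty\le T)$. That limit must be zero.

By (6), $\mathbb EZ(T)=1$, so $Q=Z(T)\cdot P$ is a probability measure equivalent to $P$. By Girsanov's theorem, $W_0(t)+\vartheta t$ is a $Q$-Brownian motion, and the compensators of $N_1$ and $N_2^o$ are multiplied by $1+\kappa_r$ and $1+\iota_r$. Every $G$ is thus a $Q$-local martingale. If it is bounded below, it is a supermartingale, which excludes arbitrage.

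*An account rule.* From now on $\mathcal I<\infty$. Choose $d^*>0$ with
$$P(U>d^*)\le(1+\kappa_r)^{-1}\le P(U\ge d^*).$$
This quantile, familiar from [5], attains the maximum defining $\Gamma$. Put $p_0=1+\Gamma/d^*$. By concavity, $(1+\kappa_r)\mathbb E[U\wedge d]\ge p_0d$ for $0\le d\le d^*$. Consider an excess-of-loss strategy with $\pi=v=0$, $d\le d^*$, and $d=0$ up to $t_0$. It satisfies
$$G(t)\ge Y(t):=\int_{(t_0,t]}d(s)\,\big(p_0\,\bar\Lambda(ds)-\bar N(ds)\big).$$

Choose $\alpha\in(0,1)$ with $p:=(1-\alpha)p_0>1$. Fix $c\in(0,p-1)$ and $t_1\in(t_0,T)$, and put $M=p\bar\Lambda-\bar N$. The *account rule* started at a stopping time $\tau\ge t_0$ is
$$K(t)=\frac m2+Y(t)-Y(\tau),\qquad d(t)=\min\{d^*,\alpha K(t-)\}.$$
Between claims this is a Lipschitz differential equation for $K$. At a claim $K(t)\ge(1-\alpha)K(t-)$, so $K$ stays positive. Let
$$\Psi(x)=\int_{m/2}^x\frac{dx'}{\min\{d^*,\alpha x'\}}.$$
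Between claims, $\Psi(K)$ has the same increments as $p_0\bar\Lambda$. At a claim at time $t$, it falls by at most $e^{-rt}/(1-\alpha)$. Therefore
$$(1-\alpha)\Psi(K(t))\ge M(t)-M(\tau).\tag{7}$$

*Part (ii).* Take $n=n_1$ from Proposition 3.2 and $J=\lceil e^{rT}n\rceil$. Choose $b\ge2$ and then $\varepsilon_0>0$ so that
$$\frac{pJ}{b-1}<\min\Big\{n,\ \lambda_0\int_{t_0}^{t_1}e^{-(r+\delta)s}ds\Big\},\qquad\varepsilon_0b^{J+1}\le\min\Big\{d^*,\frac m2,\Psi^{-1}(cn)-\frac m2\Big\}.$$
For $j=1,\dots,J$, use the deductible $\varepsilon_0b^j$ while waiting for the $j$th claim after $t_0$. From the time $\tau$ of the $J$th such claim, follow the account rule. As soon as $Y$ reaches $\varepsilon_0$, set $d=0$ permanently. Each of the two phases loses at most $m/2$, so $G\ge-m$.

Suppose that $Y$ never reaches $\varepsilon_0$. The losses before the $j$th claim total at most $\varepsilon_0(b+\dots+b^{j-1})$. So the increase of $\bar\Lambda$ during the $j$th wait is at most
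$$b^{-j}(1+b+\dots+b^{j-1})\le\frac1{b-1}.$$
Hence $\bar\Lambda(\tau\wedge T)\le J/(b-1)$. Since $\hat\lambda(s)\ge\lambda_0e^{-\delta s}$, the choice of $b$ forces $\tau<t_1$. It follows that $\bar N(\tau)\ge n$ and $M(\tau)\le0$.

By Proposition 3.2 and (7), $\Psi(K(t))\ge cn$ at some $t\le T$. At that time
$$Y(t)\ge\varepsilon_0b^{J+1}-\varepsilon_0(b+\dots+b^J)\ge\varepsilon_0,$$
a contradiction. Thus $G(T)\ge\varepsilon_0$ on every path.

If $Z_1$ were a martingale, the right side of (6) would equal one a.s. The last paragraph of part (i) would then exclude this arbitrage. So $Z_1$ is a strict local martingale.

*Part (iii), lower bound.* Start the account rule at $t_0$, and let $n=\lambda_0\int_{t_0}^{t_1}e^{-(r+\delta)s}ds\le\bar\Lambda(t_1)$. For large $\lambda_0$ we have $n\ge n_1$. By Proposition 3.2 and (7), $K$ reaches $\Psi^{-1}(cn)$, and we stop there. Since $\Psi^{-1}(x)/x\to d^*$ as $x\to\infty$,
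$$\liminf_{\lambda_0\to\infty}\frac{\Pi(m)}{\lambda_0}\ge d^*c\int_{t_0}^{t_1}e^{-(r+\delta)s}ds.$$
Now let $\alpha\downarrow0$, $c\uparrow\Gamma/d^*$, $t_0\downarrow0$ and $t_1\uparrow T$.

*Part (iii), upper bound.* Let $h=0$ below $d^*$ and $h=1+\kappa_r$ above $d^*$. Choose $h(d^*)\in[0,1+\kappa_r]$ so that $\int h\,dF_1=1$. If $0\le R\le z$, then
$$\int R\,(1+\kappa_r-h)\,dF_1\le\int(z\wedge d^*)(1+\kappa_r-h)\,dF_1=\Gamma.$$
Let $Q'\ll P$ have density $Z_0(T)\prod_{T_i\le T}h(U_i)$. This has mean one because the claim sizes are independent of everything else. Under $Q'$, the compensator of $N_1$ is $\hat\lambda h\,F_1(dz)dt$, so $G$ has drift at most $\Gamma e^{-rt}\hat\lambda$. Also
$$\mathbb E^{Q'}\hat\lambda(t)=\mathbb E[Z_0(t)\lambda(t)]\le\lambda_0e^{-\delta t}+(1+\iota_r)\rho\mu_2T.$$
If $G\ge-m$, localization and Fatou's lemma give
$$\mathbb E^{Q'}G(T)\le\Gamma\lambda_0\int_0^Te^{-(r+\delta)s}ds+\Gamma(1+\iota_r)\rho\mu_2T^2.$$
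The same bound therefore holds for $\Pi(m)$. ∎

### A.7 Proof of Corollary 3.1

For some $c>0$ and all large $y$, we have $P(y<V\le2y)\ge ce^{-H(y)}$. Hence $2y\ge ce^{\gamma(2y)y-H(y)}$, that is,
$$\gamma(2y)\le\frac{H(y)+\log(2y/c)}y.$$

Conversely, let $H(z)/z$ be nonincreasing on $[z_0,\infty)$, and put $g=H(y)/(2y)$. Then $P(V>z)\le e^{-2gz}$ on $[z_0,y]$, so
$$\int_{(0,y]}e^{gz}F_2(dz)\le1+g\int_0^ye^{gz}P(V>z)\,dz\le e^{gz_0}+1.$$
The right side stays bounded as $y\to\infty$. Thus $\gamma(y)\ge H(y)/(2y)$ for large $y$. The two bounds show that $\mathcal I$ and $\int_1^\infty H(y)y^{-2}dy$ converge together. ∎

### A.8 Proof of Proposition 3.4

Include all catastrophe dates in $\mathcal H$, and let $\mathbb E^h$ integrate over the hidden impacts only. Formula (6) remains valid, so it suffices to exclude explosion.

Fix $t_*\in(0,T]$ and an interval $[t_1,t_*)$ containing no hidden date. Let $\Sigma$ be the sum of the hidden impacts before $t_1$, and put $\bar\ell=\sup\ell$. For $t$ in this interval, $\lambda\le\bar\ell+\Sigma$ on $[0,t]$, and $\int_0^t\lambda\,ds\ge c\Sigma$ for some $c>0$. With $n=N_1(t)$, this gives
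$$\mathbb E^hD(t)\ge c_1(\beta\lambda_0)^n,\qquad\lambda(t)D(t)\le(\bar\ell+\Sigma)^{n+1}e^{-c\Sigma},$$
where $c,c_1>0$ do not depend on the claim times. For large $n$, the last expression is at most $c_1(\beta\lambda_0)^n$ whenever $\Sigma\ge(3/c)\,n\log n$. Hence
$$\hat\lambda(t)\le\bar\ell+(3/c)\,n\log n+1.$$

Construct the process from independent standard exponential variables $e_n=(1+\kappa_r)\int_{T_n}^{T_{n+1}}\hat\lambda\,ds$. On $\{T_\infty\le T\}$, apply the bound with $t_*=T_\infty$. It gives $T_{n+1}-T_n\ge c_2e_n/(n\log n)$ for large $n$, with $c_2>0$. But $\sum_ne_n/(n\log n)=\infty$ a.s., so explosion has probability zero. ∎

## Appendix B Proofs of Statements in Section 4

### B.1 Proof of Proposition 4.1

For a bounded $\mathbb G$-predictable process $a\ge0$, let
$$\Xi(t)=\exp\Big(-(1+\kappa_r)\mu_1\int_0^ta\hat\lambda\,ds\Big)\prod_{T_i\le t}\big(1+a(T_i)U_i\big).$$
The strategy $u(t)=e^{rt}a(t)\Xi(t-)$ has gain $G=1-\Xi$.

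Put $t_0=T/4$ and fix an integer $J\ge1$. Let $\tau$ be the smaller of $t_0+\Delta$ and the time of the $J$th claim after $t_0$. Then $\tau\le T/2$. Write $N=N_1(\tau)-N_1(t_0)$.

*Step 1: a posterior probability.* Let $\phi(t)=\langle1_{\{A\ge y\}}\rangle_t$ for $t\ge t_0$. Let $\Sigma$ count the hidden catastrophes in $(0,t]\times[y,\infty)$. Adding a point $(s,z)$ multiplies $D(t)$ by at least $e^{-z(t-s)}$. So (3) gives $\langle1_{\{\Sigma=1\}}\rangle_t\ge\psi(y)\langle1_{\{\Sigma=0\}}\rangle_t$. Since $\Sigma\ge1$ implies $A(t)\ge y$,
$$\phi(t)\ge\phi_*:=\frac{\psi(y)}{1+\psi(y)}.$$

Put $x(t)=\langle\lambda1_{\{A\ge y\}}\rangle_{t-}\big/\big(\hat\lambda(t-)\phi(t-)\big)$. Increasing functions of $A(t)$ are nonnegatively correlated, and $\lambda\ge\beta y$ on $\{A\ge y\}$. Hence
$$1\le x\le1/\phi_*,\qquad x(t)\hat\lambda(t-)\ge\beta y.$$
By (2), $\phi$ is multiplied by $x$ at a claim, and $(\log\phi)'\ge-x\hat\lambda$ between claims. Since $\phi(\tau)\le1$,
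$$\prod_{t_0<T_i\le\tau}x(T_i)\le\phi_*^{-1}\exp\int_{t_0}^\tau x\hat\lambda\,ds.\tag{8}$$

We choose
$$a=0\ \text{ on }[0,t_0],\qquad a=\frac{\chi x-1}{\sigma_1}\ \text{ on }(t_0,\tau],\qquad a=\frac{\kappa_r\mu_1}{\sigma_1^2}\ \text{ on }(\tau,T].$$
This process is bounded and does not depend on the claim sizes.

*Step 2: the period before $\tau$.* On $(t_0,\tau]$ we have $\int(1+az)^2F_1(dz)\le(1+a\sigma_1)^2=\chi^2x^2$ and $(1+\kappa_r)\mu_1a\ge2x$. Condition on all catastrophes and claim times. By (8), the conditional mean of $\Xi(\tau)^2$ is at most
$$\phi_*^{-2}\chi^{2N}e^{-2\int_{t_0}^\tau x\hat\lambda\,ds}\le\phi_*^{-2}\chi^{2N}e^{-2\beta y(\tau-t_0)}.$$
Since $\lambda(\tau)\ge\beta\lambda(s)$ for $s\le\tau$, the choice of $\Delta$ gives $\eta(\tau)\lambda(\tau)\ge2\chi^2\int_{t_0}^\tau\lambda\,ds$. The exponential $\mathbb F$-supermartingale of $N_1$ gives
$$\mathbb E\Big[(2\chi^2)^Ne^{-2\chi^2\int_{t_0}^\tau\lambda\,ds}\Big]\le1.$$
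Finally, either $N=J$ or $\tau=t_0+\Delta$. Combining these facts,
$$\mathbb E\big[\Xi(\tau)^2e^{-\eta(\tau)\lambda(\tau)}\big]\le\phi_*^{-2}\max\{2^{-J},e^{-2\beta\Delta y}\}.\tag{9}$$

*Step 3: integrability.* Up to $\tau$, the process $\Xi$ is bounded by a product of $J$ independent square integrable factors, which are independent of the claim times and catastrophes. After $\tau$, the $\mathbb G$-drift of $\Xi^2$ is $-c_0\hat\lambda\Xi^2$, where $c_0=\kappa_r^2\mu_1^2/\sigma_1^2$. Localization gives $c_0\mathbb E\int_\tau^T\hat\lambda\Xi^2ds\le\mathbb E\Xi(\tau)^2<\infty$. Hence
$$\mathbb E\int_0^T\lambda\Xi^2ds=\mathbb E\int_0^T\hat\lambda\Xi^2ds<\infty.\tag{10}$$
So the martingale part of $\Xi$ is square integrable. Since $\Xi$ is nonnegative with nonpositive drift, Doob's inequality gives $\sup_t\Xi(t)\in L^2$.

*Step 4: the period after $\tau$.* Let $\Phi=\Xi^2e^{-\eta\lambda}$. Catastrophes can only decrease $\Phi$. We have $\delta\eta-\eta'=c_0$ and $a^2\sigma_1^2=c_0=a\kappa_r\mu_1$. So the $\mathbb F$-drift of $\Phi$ after $\tau$ is at most
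$$\Phi\big((2a\mu_1+a^2\sigma_1^2+c_0)\lambda-2(1+\kappa_r)\mu_1a\hat\lambda\big)=2(1+\kappa_r)\mu_1a\,\Phi\,(\lambda-\hat\lambda).$$
By (10), the compensated claim jumps of $\Phi$ form a true martingale. Moreover
$$\mathbb E\big[\Phi(t)(\lambda(t)-\hat\lambda(t))\mid\mathcal G_t\big]=\Xi(t)^2\operatorname{Cov}\big(e^{-\eta(t)\lambda(t)},\lambda(t)\mid\mathcal G_t\big)\le0.$$
Since $\tau$ is a $\mathbb G$-stopping time and $\eta(T)=0$, we obtain $\mathbb E\Xi(T)^2\le\mathbb E\Phi(\tau)$. The right side is bounded by (9).

Stop trading when $\Xi$ first exceeds $n$. The resulting strategy is bounded and admissible. By Step 3 and dominated convergence, its gain tends to $1-\Xi(T)$ in $L^2$ as $n\to\infty$. Letting $J\to\infty$ in (9) completes the proof. ∎

### B.2 Proof of Theorem 4.1

*Part (i).* The hypothesis gives $\gamma(y)\ge c_+(T)$ for large $y$. So $\mathcal I=\infty$, and $Q=Z(T)\cdot P$ is the measure of Theorem 3.1(i). Since $Z_1(T)\le(1+\kappa_r)^{N_1(T)}$,
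$$\mathbb EZ(T)^2\le\mathbb E\Big[Z_0(T)^2e^{\kappa_r(2+\kappa_r)\int_0^T\lambda\,ds}\Big]\le\mathbb E\Big[Z_0(T)^2e^{c_+(T)(\lambda_0+\sum_{\tau_i\le T}V_i)}\Big]<\infty.$$
For an admissible strategy, $\mathbb E^Q\sup_t|G(t)|<\infty$ by the Cauchy–Schwarz inequality, so $\mathbb E^QG(T)=0$. Taking $Y=Z(T)$ in the definition of $V_\theta$ and using $B\ge0$,
$$V_\theta(X(T))\le e^{rT}x_0+\frac{\mathbb EZ(T)^2-1}{2\theta}.$$

*Part (ii).* The hypothesis makes $V$ unbounded, so $\psi(y)>0$ for all $y$. Suppose that the infimum in Proposition 4.1 is positive. Then $\psi(y)=O(e^{-\beta\Delta y})$, and hence
$$F_2([y,y+1))=O(ye^{-\beta\Delta y}).$$
This gives $\mathbb Ee^{\beta\Delta V/2}<\infty$, contrary to the hypothesis. So the infimum is zero, and the strategies $u_n$ exist.

For $b>0$, the terminal wealth under $bu_n$ converges in $L^2$ to $e^{rT}(x_0-B+b)$. Its mean-variance utility therefore converges to $e^{rT}b$ plus a constant independent of $b$. Letting $b\to\infty$ and using (1) shows that both values are infinite.

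The final assertion follows because $c_-(T)>0$ for every $T>0$, while $c_+(T)\to0$ as $T\downarrow0$. ∎
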